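# THE VARIANCE OF ONE SIDED RUNNING FITS AND THE DIMENSION OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

Keywords: Smoothing, Nonparametric Regression, Leverage, Singular Distributions

**Abstract**

A line fitted to a data point and its $k-1$ nearest neighbors on one side has variance about $4\sigma^2/k$ at that point, provided that $X$ has a continuous positive density. We find what replaces the 4 when there is no density. For polynomial fits of degree $p$ the constant is $(p+1)(1+p/\alpha)$, where $\alpha$ is the local dimension of the distribution of $X$. For a class of distributions that includes every nonatomic self-similar one, this holds at a typical point after averaging over window sizes. For nonlattice self-similar distributions without overlaps it gives the exact limit of the variance averaged over the sample. We also show that one sided fits are consistent throughout a Hölder class of distribution functions, of exponent less than one, exactly when $k/\log n\to\infty$.

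## 1. One Sided Running Fits.

Given pairs $(X_i,Y_i)$, $1\le i\le n$, a left sided running fit estimates the regression at $X_i$ by the least squares polynomial of degree $p$ through that observation and its $k-1$ nearest neighbors on the left. Such fits, with $p=1$, allow the Split Linear Smoother of McDonald and Owen (1984) to preserve jumps. If the errors have variance $\sigma^2$, the fitted line has conditional variance $\sigma^2(1+\tilde x^2)/k$ at the target. Here $\tilde x$ is the target standardized by the mean and standard deviation of the $X$ values in its window.

Owen and Marhoul (1984) prove consistency by showing that $\tilde x^2\to3$ in probability. They assume that, apart from finitely many atoms, $X$ has a continuous positive density. Small windows then look uniform, and the 3 comes from the moments of the uniform distribution. We ask what takes its place when small windows never look uniform, as happens when the binary digits of $X$ are tosses of a biased coin.

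There is an obvious guess. If the probability within distance $r$ to the left of the target is proportional to $r^\alpha$, a moment calculation gives $\tilde x^2\to\alpha(\alpha+2)$. This suggests that a design of dimension $\alpha<1$ lowers the variance. At typical points the opposite is true: the correct value is
$$1+2/\alpha .$$
It depends on the design only through $\alpha$, and it can be arbitrarily large. A window with equally many points on each side always has $\tilde x^2\le 1$.

The usual theory of local polynomials (Fan and Gijbels (1996)) assumes a density, and gives $(p+1)^2\sigma^2/k$ for the variance at the end of a rectangular window. Hengartner and Linton (1996), Hall, Marron, Neumann and Titterington (1997) and Gaïffas (2005) let the density have a zero or a pole at the target. That is the setting of the guess above, and it concerns exceptional points. Bickel and Li (2007) allow a density on a smooth manifold, where the design is again locally uniform.

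For fractal designs, Kpotufe (2011) bounds the error of nearest neighbor averages in terms of local dimension, and Schafgans and Zinde-Walsh (2026) prove asymptotic normality of kernel averages. These are fits of degree zero, for which a window of $k$ equally weighted points has variance $\sigma^2/k$ under any design. We know of no earlier evaluation of the variance constant for a fit of positive degree under a fractal design.

We treat windows of $k$ equally weighted points, and evaluate the fit only at sample points. The limit without averaging over $k$ is obtained only for the self-similar designs of Theorem 2.

## 2. Notation.

This section defines the leverage of the target, its population version, and a measure of how uneven the design is.

The pairs $(X_i,Y_i)$ are i.i.d., with $\mathrm E(Y|X=x)=m(x)$ and $\mathrm V(Y|X)=\sigma^2\in(0,\infty)$. The law $\mu$ of $X$ is carried by $[0,1]$ and has a continuous distribution function $F$. Let $Q$ be its left continuous quantile function, with $Q(0)=Q(0+)$. Then $Q$ is strictly increasing, and $X_i=Q(U_i)$ with $U_i$ uniform. Write $B(x,r)=[x-r,x+r]$. The letters $c$ and $C$ denote positive constants that may depend on $p$ and $F$ and may change from line to line.

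Fix $p\ge1$, and put $d=p+1$ and $\phi(x)=(1,x,\dots,x^p)'$. For $d\le k\le n$, let $J$ index the window of $X_i$. The leverage of the target is
$$h_k(X_i)=\phi(X_i)'\Big(\sum_{l\in J}\phi(X_l)\phi(X_l)'\Big)^{-1}\phi(X_i)=\max_f\frac{f(X_i)^2}{\sum_{l\in J}f(X_l)^2},\tag{1}$$
where $f$ ranges over nonzero polynomials of degree at most $p$. It is at most 1, is unchanged by affine maps of $x$, and can only decrease when the window is enlarged.

The fitted value $\hat m(X_i)$ is a weighted sum of responses. The weights sum to 1 and their squares sum to $h_k(X_i)$, so its conditional variance is $\sigma^2h_k(X_i)$. For $p=1$, $kh_k=1+\tilde x^2$. The $k-1$ leftmost observations have no full window. We omit them as targets and set $h_k=0$ there. Put
$$V_{n,k}=\frac1n\sum_{i=1}^nh_k(X_i).$$

For the population version let
$$G(a,b)=\int_a^b\phi(Q(s))\phi(Q(s))'\,ds,\qquad\Phi(a,b)=\log\det G(a,b).$$
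For $0<u<t\le 1$ define
$$\lambda(t,u)=u\,\phi(Q(t))'\,G(t-u,t)^{-1}\phi(Q(t)).$$
This is the limit of $kh_k$ at a target $Q(t)$ when $k/n\to u$. Define $\lambda^*(t,u)$ in the same way with $\phi(Q(t-u))$ in place of $\phi(Q(t))$, so that it refers to the far end of the window. Both are 0 when $u\ge t$. Differentiating the log determinant gives, for almost all $t>u$ and for all $t>\epsilon$ respectively,
$$\lambda(t,u)-\lambda^*(t,u)=u\frac{d}{dt}\Phi(t-u,t),\tag{2}$$
$$\int_\epsilon^1\lambda^*(t,u)\frac{du}u=\Phi(0,t)-\Phi(t-\epsilon,t).\tag{3}$$

A *cell* of level $j$ is a dyadic interval $I=(a,b]$ of length $|I|=2^{-j}$ on the quantile scale. Its *width* is $\ell(I)=Q(b)-Q(a)$. Let $I^-$ be its left neighbor. Let $I^*$ be the closed interval formed by $I$ and the 16 cells on each side of it, as far as these exist. The *distortion* at $I$ is
$$R_I=\ell(I^*)\big/\min\{\ell(I'):I'\subset I^*\text{ a cell of level }j+d\}\ \ge\ 4 .$$
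We write $\ell_j(t)$ and $R_j(t)$ for the width and distortion of the cell of level $j$ containing $t$.

A number $u\le1$ has level $j$ if $4\cdot2^{-j}\le u<8\cdot2^{-j}$. In that case, for $t$ in a cell $I$ of level $j$, the interval $[t-2u,t]\cap[0,1]$ lies in $I^*$, and $[t-u,t]$ contains $I^-$ when $t\ge u$.

## 3. Main Result.

This section finds the variance constant at a typical target. The proof relies on five Lemmas, which are deferred to section 5. The conditions on the design are:

(I) $F$ is continuous and $\mu([0,1])=1$.

(II) For some $C_0<\infty$ and $\gamma>0$,
$$\mu(B(x,\epsilon r))\le C_0\,\epsilon^\gamma\mu(B(x,r))\quad\text{for all }x\in[0,1]\text{ and }r,\epsilon\in(0,1].$$

(III) The local dimension $\alpha(x)=\lim_{r\to0}\log\mu(B(x,r))/\log r$ exists for $\mu$-almost all $x$.

The second condition prevents $\mu$ from resembling an atom at any scale. It holds for the measures that Rossi and Shmerkin (2020) call uniformly perfect, and they show that these include all nonatomic self-similar measures on the line, with or without overlaps. Those measures satisfy (III) by a theorem of Feng and Hu (2009). Thus the Cantor distribution, distributions with biased independent digits, and Bernoulli convolutions are all covered. So is any density bounded away from zero and infinity on $[0,1]$. Under the three conditions, $\gamma\le\alpha(x)\le1$ almost everywhere.

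**Theorem 1** *Suppose (I)–(III) hold and $0<a<b<1$. Then*
$$\frac1{(b-a)\log n}\sum_{n^a\le k\le n^b}\frac1k\,\big[k\,h_k(X_1)\big]\ \longrightarrow\ (p+1)\Big(1+\frac p{\alpha(X_1)}\Big)\quad\text{in }L^1 .$$
*In particular, for $p=1$ the average of $\tilde x^2$ over these window sizes, with weights proportional to $1/k$, converges to $1+2/\alpha(X_1)$.*

**Proof:** Put $\kappa(t)=d+pd/\alpha(Q(t))$. We first prove the population statement
$$\frac1{\log(1/\epsilon)}\int_\epsilon^1\lambda(t,u)\frac{du}u\ \longrightarrow\ \kappa(t)\quad\text{as }\epsilon\to0,\text{ almost everywhere and in }L^1 .\tag{4}$$

By Lemma 1 and the Borel–Cantelli lemma, $\log R_j(t)=O(\log j)$ for almost all $t$. Take such a $t$ at which $Q$ is continuous and $\alpha(x)$ exists, where $x=Q(t)$. The ball about $x$ of radius $\ell_j(t)$ has mass at least $2^{-j}$. The radius $\ell_j(t)/R_j(t)$ is at most the width of either neighboring cell, so the ball of that radius has mass at most $3\cdot2^{-j}$. Hence
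$$\log(1/\ell_j(t))\sim j\log2/\alpha(x).$$
With $\epsilon=2^{2-j}$ we have, for almost all $t$,
$$\begin{aligned}
\int_\epsilon^1\lambda(t,u)\frac{du}u&=\int_\epsilon^1\lambda^*(t,u)\frac{du}u+o(j)&&(a)\\
&=\Phi(0,t)-\Phi(t-\epsilon,t)+o(j)&&(b)\\
&=d\log(1/\epsilon)+pd\log(1/\ell_j(t))+o(j).&&(c)
\end{aligned}$$
Step (a) is Lemma 4, step (b) is (3), and step (c) is Lemma 2. The last line equals $\kappa(t)\log(1/\epsilon)+o(j)$. The integral is monotone in $\epsilon$, so almost everywhere convergence in (4) follows. By Lemma 3 the left side of (4) is bounded in $L^q$ for some $q>1$, which gives convergence in $L^1$.

By Lemma 5(ii), $\mathrm E|kh_k(X_1)-\lambda(U_1,k/n)|\to0$ uniformly over $n^a\le k\le n^b$. We may therefore replace $kh_k(X_1)$ by $\lambda(U_1,k/n)$. Let $k_0$ and $k_1$ be the extreme values of $k$. Since $\lambda(t,u)/u$ is nonincreasing in $u$,
$$\int_{k_0/n}^{(k_1+1)/n}\lambda(t,u)\frac{du}u\ \le\ \sum_{k=k_0}^{k_1}\frac{\lambda(t,k/n)}k\ \le\ \int_{(k_0-1)/n}^{k_1/n}\lambda(t,u)\frac{du}u .$$
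By (4) both bounds, divided by $(b-a)\log n$, converge to $\kappa$ in $L^1$. ∎

## 4. Further Results.

This section removes the average over window sizes for self-similar designs, shows that it cannot be removed at a single point, and finds how long a window must be when (II) is dropped.

**Corollary 1** *Theorem 1 also holds for right sided fits. Its limit is at least $(p+1)^2$, with equality exactly where $\alpha=1$. No linear smoother that uses the same windows and reproduces polynomials of degree $p$ has a smaller variance.*

**Proof:** Use reflection, the bound $\alpha\le1$, and the Gauss–Markov theorem. ∎

For the next result let $S_1,\dots,S_N$, $N\ge2$, be increasing affine maps that take $[0,1]$ onto subintervals with disjoint interiors, numbered from left to right and of lengths $r_1,\dots,r_N$. Let $X=\lim_jS_{\xi_1}\circ\cdots\circ S_{\xi_j}(0)$, where the $\xi_j$ are i.i.d. with $\mathrm P(\xi_j=i)=\pi_i>0$. Then (I)–(III) hold, and the local dimension is almost everywhere equal to the ratio of entropy to Lyapunov exponent (see Feng and Hu (2009)),
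$$\alpha=\sum\pi_i\log\pi_i\Big/\sum\pi_i\log r_i .$$

**Theorem 2 (Global variance)** *Suppose that some ratio $\log\pi_i/\log\pi_l$ is irrational. If $k\to\infty$ and $k/n\to0$, then*
$$kV_{n,k}\to(p+1)(1+p/\alpha)\quad\text{in }L^1.$$

**Proof:** Put $v(u)=\int_0^1\lambda(t,u)\,dt$. By Lemma 5(ii) and exchangeability, $kV_{n,k}$ differs from $n^{-1}\sum_i\lambda(U_i,k/n)$ by a term tending to 0 in $L^1$. The summands are i.i.d. and, by Lemma 3, bounded in $L^q$ uniformly in $k$ and $n$. Hence $kV_{n,k}-v(k/n)\to0$ in $L^1$. It is now enough to show that $v(u)$ has a limit as $u\to0$, because (4) identifies the limit.

Let $P_i=\pi_1+\dots+\pi_i$. Then $Q(P_{i-1}+\pi_is)=S_i(Q(s))$ for $0<s\le1$. By affine invariance, $\lambda(P_{i-1}+\pi_is,u)=\lambda(s,u/\pi_i)$ whenever $u/\pi_i<s\le1$. Therefore
$$v(u)=\sum_i\pi_i\,v(u/\pi_i)+z(u),$$
where $z(u)$ is the integral of $\lambda(\cdot,u)$ over a set of measure at most $Nu$. Lemma 3 and Hölder's inequality give $0\le z(u)\le Cu^{1-1/q}$.

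The function $v$ is bounded and vanishes for $u\ge1$. It is continuous on $(0,\infty)$ by dominated convergence, and so $z$ is continuous too. Thus $y\mapsto v(e^{-y})$ is the bounded solution of a renewal equation on $[0,\infty)$. The step distribution puts mass $\pi_i$ at $\log(1/\pi_i)$, so it is nonarithmetic with finite mean. The forcing term is continuous and exponentially decreasing, so it is directly Riemann integrable. Under these two conditions the key renewal theorem (Feller (1971), XI.1) says that the solution converges as $y\to\infty$. ∎

**Remark 1** Let the binary digits of $X$ be independent and equal to 1 with probability $0.1$. Then $\alpha\approx0.469$ is the entropy of a digit in bits, and the sample average of $\tilde x^2$ tends to $1+2/\alpha\approx5.26$. The guess of section 1 is $1.16$. Since $nV_{n,k}$ is the trace of the smoother matrix, Theorem 2 also shows that the degrees of freedom of a single one sided smoother determine a consistent estimate of $\alpha$.

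Theorem 1 averages over window sizes and Theorem 2 averages over targets. The next result shows that, for lines, some average is needed wherever $\alpha<1$. It also shows that the 3 of Owen and Marhoul is the only possible limit at typical points.

**Theorem 3** *Let $p=1$ and assume only (I). For almost all $t$,*
$$\liminf_{u\to0}\lambda(t,u)\le4\le\limsup_{u\to0}\lambda(t,u).$$
*For almost all $t$ at which the limit exists, $\alpha(Q(t))$ exists and equals 1.*

**Proof:** Fix $\beta>0$. We claim that the following hold for almost all $t$, with $c$ depending on $t$.

(i) If $\liminf\lambda(t,u)>(1+1/\beta)^2$, then $Q(t)-Q(t-u)\ge cu^\beta$ for small $u$.

(ii) If $\limsup\lambda(t,u)<2+2\beta$, then $Q(t+u)-Q(t)\ge cu^\beta$ for small $u$.

The derivative of $Q$ is finite almost everywhere, so for $\beta<1$ either conclusion holds only on a null set. Letting $\beta$ increase to 1 through the rationals gives the first assertion. If the limit exists it is therefore 4, and both conclusions hold for every rational $\beta>1$. Together with the finite derivative they give $cr\le\mu(B(Q(t),r))\le Cr^{1/\beta}$ for small $r$. This proves the second assertion.

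For (i), put $D(u)=Q(t)-Q(t-u)$ and
$$A(u)=\int_0^uD,\qquad A_2(u)=\int_0^uD^2,\qquad W(u)=\int_0^u\frac{A(s)^2}{s^2}\,ds .$$
Then $1/\lambda=1-A^2/(uA_2)$ and $A^2/u=uW'$. The hypothesis gives $A_2\le(\beta+1)^2uW'/(2\beta+1)$ for small $u$. Integration by parts gives
$$0\le\int_0^u\Big(D(s)-(\beta+1)\frac{A(s)}s\Big)^2ds=A_2-(\beta+1)uW'+\beta(\beta+1)W .$$
The two inequalities combine to $uW'\le(2\beta+1)W$. Hence $W(u)/u^{2\beta+1}$ is nonincreasing near 0, and $uD(u)^2\ge W(u)\ge cu^{2\beta+1}$.

For (ii), the set in question is covered, up to a null set, by countably many compact sets $T\subset(0,1)$ of the following kind. There are $u_0>0$ and $c_0<2+2\beta$ such that $\lambda(b,u)\le c_0$ for all $b\in T$ and $u\le u_0$. Let $t\in T$ be a density point of $T$. For almost all $b\in T$ slightly larger than $t$,
$$\partial\Phi(t,b)/\partial b\le c_0/(b-t).$$

Now let $(b,b')$ be a gap of $T$ to the right of $t$, and put $\delta=(b'-b)/(b-t)$. By density, $\delta\to0$ as $b\to t$. The quadratic $\phi(x)'G(t,b')^{-1}\phi(x)$ is convex. It is at most $c_0/(b-t)$ at $x=Q(b')$, and also at $x=Q(b)$ because $G(t,b')\ge G(t,b)$. So the trace of $G(t,b')^{-1}G(b,b')$ is at most $c_0\delta$. For gaps close to $t$ it follows that
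$$\Phi(t,b')-\Phi(t,b)\le-\log(1-c_0\delta)\le(2+2\beta)\log\frac{b'-t}{b-t}.$$
Adding the contributions of $T$ and of its gaps shows that $\Phi(t,b)-(2+2\beta)\log(b-t)$ is nonincreasing in $b\in T$, for $b$ slightly larger than $t$. For such $b$,
$$(b-t)^2\big(Q(b)-Q(t)\big)^2\ge\det G(t,b)\ge c(b-t)^{2+2\beta}.$$
Monotonicity of $Q$ and density extend the resulting bound on $Q(b)-Q(t)$ to all $b$ slightly larger than $t$. ∎

Without (II) the variance need not be of order $1/k$. Call the smoother consistent if $\mathrm E\,n^{-1}\sum(\hat m(X_i)-m(X_i))^2\to0$, where the sum is over targets with full windows.

**Theorem 4** *Let $0<\gamma<1$ and $k_n/n\to0$. The left sided smoother is consistent for every $F$ on $[0,1]$ that is Hölder continuous with exponent $\gamma$, and every $m$ of bounded variation, if and only if $k_n/\log n\to\infty$.*

**Proof:** For sufficiency write $k=k_n$ and $u=k/n$, and consider cells at the level of $u$. Hölder continuity gives $\ell(I')\ge c|I'|^{1/\gamma}$ for every cell $I'$, so $\log R_I\le C\log(2/u)$. By Lemma 5(i) the variance term is at most $C\sigma^2\log(2/u)/k$, which tends to 0.

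By the Cauchy–Schwarz inequality, the squared conditional bias at $X_1$ is at most $kh_k(X_1)$ times the squared oscillation of $m$ on the window. Given $U_1\in I$, Chernoff's bound puts the window inside $I^*$ except with probability $Ce^{-ck}$. Let $\omega_I$ be the oscillation of $m\circ Q$ on $I^*$, and $\|m\|$ the total variation of $m$. Then $\sum_I\omega_I^2\le C\|m\|^2$. By Lemma 5(i) the bias term is at most
$$C\sum_I|I|\,\omega_I^2\log R_I+C\|m\|^2ke^{-ck}\le C\|m\|^2\big(u\log(2/u)+ke^{-ck}\big)\to0 .$$

For necessity, suppose that $k_n\le A\log n$ for infinitely many $n$, and define $\epsilon$ by $1+64A\epsilon=1/\gamma$. Choose such sample sizes $n_1<n_2<\cdots$, and powers of two
$$\delta_j\in[1/n_j,\,2/n_j),\qquad L_j\in[8A\log n_j,\,16A\log n_j).$$
Let $n_j$ grow so fast that $L_j\delta_j\le n_j^{-1/2}$, $L_{j+1}\ge2L_j$ and $L_{j+1}\delta_{j+1}\le\delta_j$. Let $w_j$ be the function of period $L_j\delta_j$ and mean one that is proportional to $e^{\epsilon i}$ on the $i$th step of length $\delta_j$ in each period.

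The functions $Q_j(t)=\int_0^tw_1\cdots w_j$ satisfy $Q_l=Q_j$ at multiples of $\delta_j$ for all $l\ge j$. A step carries at most the fraction $e^\epsilon/(1+e^\epsilon)$ of the increment over its period. Hence $Q_j$ converges uniformly to a continuous function $Q$. If $I$ is a cell with $L_{j+1}\delta_{j+1}\le|I|<L_j\delta_j$, then
$$\ell(I)=\int_Iw_1\cdots w_j\ge|I|e^{-2\epsilon L_j}\ge|I|\,n_j^{-32A\epsilon}\ge|I|^{1/\gamma}.$$
Every interval contains a cell of at least a quarter of its length, so $F=Q^{-1}$ is Hölder continuous with exponent $\gamma$.

Take $n=n_j$. With probability one half, $U_1$ lies in a step $i>L_j/2$ of its period; condition on such a value of $U_1$. The number of other points in the first half of the period is binomial with mean at least $3A\log n$. So with probability tending to 1 the window is full and lies in steps $1,\dots,i$.

Let $f$ be the linear function that vanishes at the image of the start of the period, scaled to increase by $e^{\epsilon l}$ over step $l$. Then $f(X_1)\ge e^{\epsilon(i-1)}$, and $f\le Ce^{\epsilon l}$ on step $l$. Each step receives at most two other points on average, so the sum of $f^2$ over the points in steps $1,\dots,i$ has expectation at most $Ce^{2\epsilon i}$. Markov's inequality and (1) give $h_{k_n}(X_1)\ge c$ with conditional probability at least one half, for large $j$. The variance term therefore does not tend to 0. ∎

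**Remark 2** The threshold disappears at $\gamma=1$. If $F$ is Lipschitz then $R_I\le C\ell(I^*)/|I|$, so $\int R_j\le C$. The same proof then gives consistency whenever $k_n\to\infty$ and $k_n/n\to0$.

**Remark 3** The growth of the variance as $\alpha\to0$ can be avoided by discounting old points, as in Brown (1963), instead of dropping them. Let $\phi_i$ be $\phi$ at the $i$th order statistic, and give the point $l$ places to the left of the target the weight $e^{-l/k}$. The weighted moment matrices satisfy $G_i=e^{-1/k}G_{i-1}+\phi_i\phi_i'$. The variance at the $i$th point, divided by $\sigma^2$, is at most
$$\phi_i'G_i^{-1}\phi_i\le d/k+\log\det G_i-\log\det G_{i-1}.$$
Sum over $i>i_0=\lceil\delta n\rceil$, for fixed $0<\delta<1$. The weights in $G_n$ are at most 1 and those in $G_{i_0}$ are at least $e^{-i_0/k}$. The sum is therefore at most $nd/k+\Phi(0,1)-\Phi(0,\delta)+o(1)$ almost surely. Its leading term is the same for every $F$ satisfying (I).

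## 5. Proof of Lemmas.

Condition (I) is in force throughout. The idea is that leverage at the far end of a window can be integrated exactly, by (3), and that the two ends contribute equally when many scales are combined. Lemma 1 shows that large distortions are rare. Lemmas 2 and 3 bound determinants and leverages in terms of distortion. Lemma 4 exchanges the two ends, and Lemma 5 passes from the population to the sample. Norms of functions refer to Lebesgue measure on $[0,1]$.

**Lemma 1:** *Under (II), $\sup_j\int_0^1R_j(t)^\eta\,dt<\infty$ for some $\eta>0$.*

**Proof:** For $w>0$ let $\mathcal H$ be the family of dyadic subintervals $D$ of $[0,1]$, on the $x$ scale, with $\mu(D)\ge w$. It is finite because $F$ is continuous. We first show that it has at most $C/w$ members.

Let $\hat D$ be the concentric interval three times as long as $D$. If $x\in D'\subset D$, then $\hat D'\subset B(x,2|D'|)$ and $B(x,|D|)\subset\hat D$. So (II) gives $\mu(\hat D')\le C(|D'|/|D|)^\gamma\mu(\hat D)$. The sum of $\mu(\hat D)^{-1/2}$ over the members of $\mathcal H$ containing a given $x$ is thus dominated by a geometric series with sum $Cw^{-1/2}$. Integrating with respect to $\mu$,
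$$\sum_{\mathcal H}\mu(D)\mu(\hat D)^{-1/2}\le Cw^{-1/2}.$$
Put $Z=\sum_{\mathcal H}\mu(D)^{1/2}$. A neighbor of $D\in\mathcal H$ either belongs to $\mathcal H$ or has less mass than $D$, so $\sum_{\mathcal H}\mu(\hat D)^{1/2}\le5Z$. The Cauchy–Schwarz inequality gives $Z^2\le Cw^{-1/2}\cdot5Z$. Hence $\#\mathcal H\le Zw^{-1/2}\le C/w$.

Next suppose that adjacent cells $I,I'$ of level $j$ have $\ell(I)>y\,\ell(I')$, where $y\ge1$. Let $x$ be the image under $Q$ of their common endpoint. The ball $B(x,\ell(I'))$ has mass at least $2^{-j}$, so by (II) the ball $B(x,\ell(I))$ has mass at least $y^\gamma2^{-j}/C_0$. It therefore meets a dyadic interval $D$ with
$$\ell(I)\le|D|<2\ell(I),\qquad\mu(D)\ge y^\gamma2^{-j}/(3C_0).$$
A given $D$ arises from a bounded number of cells $I=(a,b]$. Indeed their images $[Q(a),Q(b)]$ do not overlap, are longer than $|D|/2$, and lie within distance $2|D|$ of $D$. So there are at most $C2^jy^{-\gamma}$ such pairs of cells.

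Finally, if $I$ has level $j$ then $I^*$ consists of at most $K=33\cdot2^d$ cells of level $j+d$. If no two adjacent ones have widths in a ratio exceeding $y$, then $R_I\le Ky^K$. The set $\{R_j>Ky^K\}$ thus has measure at most $Cy^{-\gamma}$, and any $\eta<\gamma/K$ will do. ∎

The *local coordinate* of a cell $I$ is $(x-Q(\min I^*))/\ell(I^*)$. For a finite measure $\nu$ on the quantile scale, write $G_\nu(H)=\int_H\phi(Q)\phi(Q)'\,d\nu$.

**Lemma 2:** *Let $I$ be a cell of level $j$, and let $H\subset I^*$ be an interval containing $I^-$. Suppose that each subcell of $I^-$ of level $j+d$ has $\nu$-mass at least $c\,\nu(H)>0$. Then*
$$\log\det G_\nu(H)=d\log\nu(H)+pd\log\ell(I)+O(\log R_I).$$
*In the local coordinate, the inverse of $G_\nu(H)/\nu(H)$ has norm at most $CR_I^{pd}$. In particular, if $u$ has level $j$ and $t\ge u$ lies in the closure of $I$, then*
$$\Phi(t-u,t)=d\log u+pd\log\ell(I)+O(\log R_I).\tag{5}$$

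**Proof:** Let $M$ be the matrix $G_\nu(H)/\nu(H)$ in the local coordinate, and let $x(s)$ be the local coordinate of $Q(s)$. The entries of $M$ lie in $[0,1]$. By the Cauchy–Binet and Vandermonde formulas,
$$\det M=\nu(H)^{-d}\int_{s_1<\dots<s_d,\ s_i\in H}\ \prod_{i<l}\big(x(s_l)-x(s_i)\big)^2\,d\nu(s_1)\cdots d\nu(s_d).$$
Restrict $s_i$ to subcell number $2i-1$ of $I^-$. Each of the $pd/2$ differences is then at least $1/R_I$. So $cR_I^{-pd}\le\det M\le C$, and the bound on the inverse follows from the cofactor formula. Returning to the original coordinate multiplies the determinant by $\ell(I^*)^{pd}$, and $\ell(I)\le\ell(I^*)\le R_I\ell(I)$. ∎

**Lemma 3:** *Let $u$ and $I$ have level $j$, and let $\psi$ be $\lambda(\cdot,u)$ or $\lambda^*(\cdot,u)$. Then $\int_I\psi\le C|I|\log R_I$, and the supremum and total variation of $\psi$ on $I$ are at most $CR_I^{2pd}$. Under (II) there is a $q\in(1,2]$ with $\sup_u\|\psi\|_q<\infty$.*

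**Proof:** We may assume that $I=(a,b]$ contains some $t>u$. Write $I^-=(a^-,a]$. For such $t$ the window $[t-u,t]$ contains $[a^-,t]$, so $\lambda(t,u)\le u\,\partial\Phi(a^-,t)/\partial t$ almost everywhere. By Lemma 2,
$$\int_I\lambda(t,u)\,dt\le u\big[\Phi(a^-,b)-\Phi(a^-,a)\big]\le C|I|\log R_I .$$
The same bound for $\lambda^*$ follows from (2) and (5).

Now use the local coordinate on $I\cap(u,1]$. The matrix $G(t-u,t)/u$ has Lipschitz constant $C/u$ in $t$, and its inverse has norm at most $CR_I^{pd}$. The inverse thus has total variation at most $CR_I^{2pd}$. The entries of $\phi(Q(t))$ and $\phi(Q(t-u))$ are monotone and lie in $[0,1]$. This bounds the supremum and the variation of $\psi$, including a possible jump at $t=u$.

Combining the two bounds gives $\int\psi^q\le C\int R_j^{2pd(q-1)}\log R_j$. By Lemma 1 this is bounded when $q$ is close to 1. ∎

**Lemma 4:** *Under (II), for almost all $t$,*
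$$\int_{2^{2-N}}^1\big(\lambda(t,u)-\lambda^*(t,u)\big)\frac{du}u=o(N)\quad\text{as }N\to\infty .$$

**Proof:** The integral is $\sum_{j=3}^Ng_j(t)$, where $g_j$ is the part coming from the $u$ of level $j$. By Lemma 3, $\|g_j\|_q\le C$. Let $\mathrm E_i$ denote averaging over cells of level $i$. We show that $g_j$ is nearly constant on much finer cells, and has mean nearly zero on much coarser ones.

Let $i\ge j$, and let $I$ have level $j$. The bounds of Lemma 3 on the variation and on the integral give
$$\int_I|g_j-\mathrm E_ig_j|\le C|I|\min\big(2^{j-i}R_I^{2pd},\ \log R_I\big)\le C|I|\,2^{-\theta(i-j)}R_I^{2pd\theta}\log R_I$$
for any $\theta\in(0,1)$. Take $\theta<\eta/(2pd)$ and sum over $I$. By Lemma 1,
$$\|g_j-\mathrm E_ig_j\|_1\le C2^{-\theta(i-j)}.\tag{6}$$

Let $i\le j$, fix $u$ of level $j$, and let $H=(a,b]$ be a cell of level $i$. If $b\le u$ then $\lambda-\lambda^*$ vanishes on $H$. Otherwise put $a'=\max(a,u)$. By (2),
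$$\int_H(\lambda-\lambda^*)\,dt=u\big[\Phi(b-u,b)-\Phi(a'-u,a')\big].$$
Choose cells $I_1,I_2\subset H$ of level $j$ whose closures contain $a'$ and $b$. Put $f=\sum_{l=i}^j\log R_l$, which is constant on cells of level $j$. Since $\ell_l/\ell_{l+1}\le R_l$, both $\log(\ell(H)/\ell_j)$ and $\log R_j$ lie between 0 and $f$ on $H$. So (5) gives
$$\Big|\int_H(\lambda-\lambda^*)\,dt\Big|\le C\int_{I_1\cup I_2}f .$$
As $H$ varies, the chosen cells fill a set of measure at most $2^{i-j+1}$. By Lemma 1, $\|f\|_2\le C(j-i+1)$. Sum over $H$, apply the Cauchy–Schwarz inequality, and integrate over $u$ to obtain
$$\|\mathrm E_ig_j\|_1\le C(j-i+1)2^{-(j-i)/2}.\tag{7}$$

Put $\Delta_0=\mathrm E_0$, $\Delta_i=\mathrm E_i-\mathrm E_{i-1}$ for $i>0$, and $\Delta_i=0$ for $i<0$. Fix $s\in(1,q)$. Interpolating (6) and (7) with the $L^q$ bound gives
$$\|\Delta_ig_j\|_s\le C2^{-c|i-j|}.$$

For each integer $r$, the sums $M_N^r=\sum_{j=3}^N\Delta_{j+r}g_j/j$ form a martingale in $N$. The inequality of von Bahr and Esseen (1965) says that, for $1\le s\le2$, the $s$th absolute moment of a martingale is at most twice the sum of the $s$th absolute moments of its differences. With Doob's maximal inequality it gives
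$$\big\|\sup_N|M_N^r|\big\|_s\le C2^{-c|r|}.$$
Hence, almost everywhere, each $M_N^r$ converges and $\sum_r\sup_N|M_N^r|<\infty$. It follows that $\sum_{j=3}^Ng_j/j=\sum_rM_N^r$ converges almost everywhere. Kronecker's lemma finishes the proof. ∎

**Lemma 5:** *Put $u=k/n$.*

*(i) If $I$ is a cell at the level of $u$, then $\mathrm E\big(kh_k(X_1);\,U_1\in I\big)\le C|I|\log R_I$.*

*(ii) Under (II), if $k\to\infty$ and $u\to0$, then $\mathrm E|kh_k(X_1)-\lambda(U_1,u)|\to0$.*

**Proof:** The expected number of the $U_i$ in $I$ is between $k/8$ and $k/4$. Let $\Omega_I$ be the event that $I^-\cup I$ contains at most $k$ of them, and that each of the $2^d$ subcells of $I^-$ contains at least $2^{-d}k/16$. If $I$ is the first cell, let $\Omega_I$ instead be the event that $I$ contains fewer than $k$ of them; then $h_k$ vanishes for targets in $I$. In either case Chernoff's bound gives $\mathrm P(\Omega_I^c\mid U_1=t)\le Ce^{-ck}$ for $t\in I$. Since $h_k\le1$, the event $\Omega_I^c$ contributes at most $C|I|ke^{-ck}$ to (i).

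Suppose that $I$ is not the first cell and that $\Omega_I$ occurs. Let $\nu$ be the counting measure of the $U_i$. Start with $\Gamma_0=G_\nu(I^-)$, and add the points of $I$ in increasing order to get $\Gamma_r=\Gamma_{r-1}+\phi_r\phi_r'$. If the $r$th point has a full window, that window contains every point used in $\Gamma_r$. Its leverage is therefore at most
$$\phi_r'\Gamma_r^{-1}\phi_r=1-\frac{\det\Gamma_{r-1}}{\det\Gamma_r}\le\log\frac{\det\Gamma_r}{\det\Gamma_{r-1}} .$$
Summing and using Lemma 2,
$$\sum_{U_i\in I}h_k(X_i)\le\log\det G_\nu(I^-\cup I)-\log\det G_\nu(I^-)\le C\log R_I .$$
By exchangeability $\Omega_I$ contributes at most $C(k/n)\log R_I$ to (i), which proves (i). Comparing each window with $\Gamma_0$ and using Lemma 2 also gives $kh_k\le CR_I^{pd}$ on $\Omega_I$, for targets in $I$.

For (ii), let $j$ be the level of $u$ and fix a large $y$. By (i) and Lemma 3, the cells with $R_I>y$ contribute at most $C\int_{R_j>y}\log R_j$. By Lemma 1 this tends to 0 as $y\to\infty$, uniformly in $j$. On the remaining cells $\lambda$ is bounded in terms of $y$. So is $kh_k$ on $\Omega_I$, while the events $\Omega_I^c$ together contribute $O(ke^{-ck})$. It is therefore enough to prove convergence in probability given $U_1=t$, uniformly over $t>2u$ with $R_j(t)\le y$.

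Use the local coordinate and put $M=G(t-u,t)/u$. The sum of $\phi\phi'/k$ over the other observations with $U_l\in[t-u,t]$ has mean $(1-1/n)M$, and its entries have variance at most $1/k$. This set of observations differs from the window by $O_P(\sqrt k)$ points. With probability tending to 1 all of them lie in $[t-2u,t]$, where the entries of $\phi$ are in $[0,1]$. Hence the moment matrix of the window, divided by $k$, is $M+O_P(k^{-1/2})$ uniformly in $t$. By Lemma 2 the inverse of $M$ has norm at most $Cy^{pd}$, so $kh_k(X_1)-\lambda(t,u)\to0$ in probability, uniformly as required. ∎

## 6. Acknowledgements.

Several ideas are borrowed. Summing leverages by telescoping a log determinant is familiar for growing samples from Lai and Wei (1982) and Wei (1987). Logarithmic averaging over the scales of a fractal follows Bedford and Fisher (1992). Lemma 4 is in the spirit of the shift invariance of tangent measure distributions found by Mörters and Preiss (1998), and of the martingale arguments over scales in Hochman and Shmerkin (2012). The use of the renewal theorem for self-similar objects follows Lalley (1988). Theorem 3 is an analogue of the density theorem of Marstrand (1964), and part (i) of its proof is the usual computation behind Hardy's inequality.
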